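# Hardness of Approximating the Least Linear Controller Order in Disturbance Observer Based Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the controller order needed for leader-following coordination of linear agents with local disturbances under switching topologies. When an agent measures its state, Tang's reduced-order design adds $q$ states to a distributed observer, where $q$ is the dimension of the disturbance model. We show that, unless P = NP, no polynomial-time design of internally stabilizing linear time-invariant controllers can guarantee more than a constant-factor saving, even on agents that need no added state. Precisely, for every $c<1/10$, it is NP-hard to distinguish agents that need no added state from agents that need more than $cq$. This holds for stable single-input single-output agents with rational data and one polynomial disturbance. For a stable linear observer of one prescribed scalar function of the disturbance, the least order can be approximated in polynomial time within a factor 2, but not within any factor below 11/10 unless P = NP.

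## 1 Introduction

Distributed observers are a standard tool for leader-following control of multi-agent systems [2, 3]. Tang [1] combined them with disturbance observers to coordinate heterogeneous linear agents under switching topologies. Each agent is driven by its own, possibly unbounded, disturbance with a model of dimension $q$. If the agent measures its state, the reduced-order controller of [1] spends exactly $q$ states on this disturbance. We ask how many of these states can be saved.

For error feedback, the internal model principle gives a lower bound on the order [4], and minimal-order regulators are studied in [5]. With a measured state the situation is different, because the state itself carries information about the disturbance. Some agents need all $q$ states and others need none (see Section 4).

The usual way to save states is to estimate only the function of the state or disturbance that is needed [6, 7]. This leads to Luenberger's problem of the minimal functional observer [8]. Moore and Ledwich [9] treated it by decision methods, and Rotella and Zambettakis [10] studied the case of one functional. Recently Fernando [11] determined the least order when the observer poles must be arbitrarily assignable. Tracking only needs stable poles, and this is the case considered here.

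Several related design problems are NP-hard, including static output feedback stabilization with bounded gains [12] and static pole placement [13]. For a single-input agent, asking whether zero states suffice amounts to seeking a Hurwitz polynomial in an affine family; families with one affine constraint are solved in [14]. We claim no novelty for bare NP-hardness of that question. It would only separate order zero from order one, and would leave open an efficient design that wastes a single state. Our concern is the size of the unavoidable loss.

The contributions are as follows.

- Unless P = NP, every polynomial-time design of internally stabilizing linear time-invariant controllers uses more than $cq$ states on some agents that need none. Here $c$ is any constant below $1/10$, and $q$ is arbitrarily large. The agents satisfy all assumptions of [1], and the controllers need not have an observer structure. Thus the guarantee $q$ of [1] is optimal up to a constant factor among efficient designs, even on these agents.
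- For one prescribed scalar function of an observable disturbance model, we construct in polynomial time a stable linear observer of at most twice the least order. No factor below $11/10$ is possible unless P = NP. In particular, the order formula of [11] then has no efficiently computable counterpart for merely stable poles.

To our knowledge, these approximation bounds are new. Section 2 formulates the problem, and Section 3 contains the results and their proofs. Examples and conclusions follow in Sections 4 and 5.

*Notations:* A real polynomial is Hurwitz if it is nonzero and has no root with $\operatorname{Re}s\ge0$. We write $f^*(s)=f(-s)$, and $\|f\|$ is the sum of the moduli of the coefficients of $f$. We use Mahler's inequality [17],

$$\|fg\|\le\|f\|\,\|g\|\le 2^{\deg f+\deg g}\|fg\|.\tag{1}$$

The standard unit vectors are $\mathbf e_1,\mathbf e_2,\dots$. Algorithms receive rational numbers in binary.

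## 2 Problem formulation

As in [1], the followers and the leader are

$$\dot x_i=A_ix_i+B_iu_i+E_id_i,\quad y_i=C_ix_i+D_iu_i,\quad \dot d_i=S_id_i,\qquad i=1,\dots,N,$$

$$\dot r=S_0r,\quad y_0=F_0r .$$

Each $(A_i,B_i)$ is stabilizable, $(F_0,S_0)$ is detectable, and $S_0,\dots,S_N$ have no eigenvalue with negative real part. Follower $i$ runs the distributed observer

$$\dot\eta_i=S_0\eta_i+L_0F_0\sum_{j=0}^Na_{ij}(t)(\eta_i-\eta_j),\qquad \eta_0=r,$$

where $a_{ij}(t)$ are the weights of the communication graph. The rest of the design is local, so we fix a follower and drop its index. Let $x\in\mathbb R^n$ and $d\in\mathbb R^q$. The assumptions of [1] are the following.

**Assumption 1.** The graph switches with a positive dwell time among finitely many graphs. In each of them, the follower subgraph is undirected and there is a path from the leader to every follower.

**Assumption 2.** There are matrices $X,U,X',U'$ such that

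$$XS=AX+BU+E,\qquad CX+DU=0,\tag{2}$$

$$X'S_0=AX'+BU',\qquad CX'+DU'=F_0.\tag{3}$$

**Assumption 3.** The pair $\left([C,\,0],\begin{bmatrix}A&E\\0&S\end{bmatrix}\right)$ is detectable.

We consider all local linear time-invariant laws

$$\dot\zeta=M\zeta+Qx+Q'\eta,\qquad u=K_1x+K_2\zeta+K_3\eta,\qquad \zeta\in\mathbb R^\nu,\tag{4}$$

with arbitrary real gains. Such a law is *admissible* if

$$A_c=\begin{bmatrix}A+BK_1&BK_2\\Q&M\end{bmatrix}$$

is Hurwitz and $y-y_0\to0$ for all initial conditions. Let $\nu^*$ be the least order $\nu$ of an admissible law. The next lemma collects what we use from [1], and $L_0$ is fixed as in it.

**Lemma 1** ([1, Lemmas 2 and 3, Theorem 2]). *Under Assumptions 1–3, there is an $L_0$ for which every $\eta_i-r$ tends to zero exponentially. With this $L_0$, if $A+BK_1$ is Hurwitz, then*

$$u=K_1x+(U-K_1X)d+(U'-K_1X')\eta\tag{5}$$

*gives $y-y_0\to0$. Replacing $d$ by the output of a reduced-order disturbance observer gives an admissible law of order $q$. Hence $\nu^*\le q$.*

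Our problem is the following. *Given the data of a follower, how close to $\nu^*$ can the order of an admissible law be brought in polynomial time?*

**Remark 1.** The law (5) needs no disturbance observer if $K_1X=U$. A good choice of the stabilizing gain can therefore remove all $q$ states.

## 3 Main results

We proceed in two phases. First we build three polynomials whose combinations encode an NP-complete problem, in a way that survives multipliers of large degree. Then we construct a follower whose admissible closed-loop polynomials are such combinations.

We begin with a standard necessary condition. Let $X_0,\dots,X_{n-1}$ denote the rows of $X$.

**Lemma 2.** *Suppose that $u$ is scalar and (4) is admissible. Put $\rho(s)=\det(sI-M)$ and*

$$f=(f_0,\dots,f_{n-1})=\rho K_1+K_2\operatorname{adj}(sI-M)Q,$$

*so that $\deg f_t\le\nu$. Then some solution of (2) satisfies*

$$U\rho(S)=\sum_{t=0}^{n-1}X_tf_t(S).\tag{6}$$

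*Moreover, $\det(sI-A)\,[\rho-f(sI-A)^{-1}B]$ is a Hurwitz polynomial of degree $n+\nu$.*

**Proof.** Start $r$ and all $\eta_i$ at zero, so that they remain zero. Since $A_c$ and $S$ have disjoint spectra, Sylvester's equation gives matrices $X,Z$ such that $x=Xd$, $\zeta=Zd$ is a closed-loop solution for every $d(0)$. Put $U=K_1X+K_2Z$. Then $(CX+DU)d\to0$ for every $d(0)$. Since $S$ has no stable eigenvalue, (2) follows.

The controller equations imply $\rho(d/dt)u=f(d/dt)x$, which gives (6). By Schur's determinant formula, the last polynomial in the statement is $\det(sI-A_c)$. ∎

We reduce from SUBSET PRODUCT, which is NP-complete [15, Problem SP14]. An instance consists of integers $w_1,\dots,w_m\ge2$ and $W_1\ge1$. It is *solvable* if $\prod_{i\in I}w_i=W_1$ for some index set $I$. Put $W_2=w_1\cdots w_m/W_1$. We may assume $W_2\ne W_1$, since otherwise we can append the unusable number $W_1+1$.

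Let $T$ be an integer with $2^T\ge W_1w_1\cdots w_m$ and $T\ge\max\{2m+2,T_0\}$, where $T_0$ is an absolute constant. Set

$$\delta=2^{-T^3},\qquad \varepsilon=\delta^2,\qquad J=T-m-2 .$$

We write $O^*(g)$ for a number or polynomial whose modulus or norm is at most $2^{O(T^2)}g$. We call it *not small* if its modulus or norm is at least $2^{-O(T^2)}$. All implied constants are absolute. We take $T_0$ so large that every $O^*(\sqrt\delta)$ term below is smaller than every not small term. All polynomials in the construction have degree $O(T)$, so (1) only loses factors $O^*(1)$.

Define

$$\lambda_i=\frac{w_i+1}{w_i-1}\in(1,3],\qquad b(s)=\prod_{i=1}^m(s+\lambda_i),\qquad s_l=\frac{l\sqrt{-1}}{T^3}\quad(1\le l\le 3T).$$

Divide the indices into the groups $\mathcal I_j=\{jT+1,\dots,jT+T\}$, $j=0,1,2$, and let

$$a(s)=\prod_{l\in\mathcal I_0}(s^2-s_l^2)\prod_{l\in\mathcal I_1\cup\mathcal I_2}(s^2-s_l^2)^2 .$$

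For real polynomials $c_0,c_1,c_2$, put

$$v_j=c_0/W_j+(s-1)c_j,\qquad j=1,2 .$$

For $l\in\mathcal I_0$, define

$$\alpha_l=c_0,\qquad \beta_l=(-1)^lb(s_l)(v_1-v_2)+\delta\alpha_l,\qquad R_l=\frac{\varepsilon\beta_l}{s-s_l}.$$

For $l\in\mathcal I_j$ with $j=1,2$, define

$$\alpha_l=c_0+v_j,\qquad \beta_l=(-1)^l(c_0-v_j)+\delta\alpha_l,\qquad R_l=\frac{\varepsilon\alpha_l}{s-s_l}+\frac{\varepsilon^3\beta_l}{(s-s_l)^2}.$$

Let $\bar R_l$ be $R_l$ with conjugated coefficients. Collecting the terms in $c_0,c_1,c_2$ defines polynomials $p_0,p_1,p_2$ through

$$\chi:=a\Big(c_0+\sum_{l=1}^{3T}(R_l+\bar R_l)\Big)=p_0c_0+p_1c_1+p_2c_2 .\tag{7}$$

These polynomials have rational coefficients and can be computed in time polynomial in $T$. The polynomial $p_0$ is monic of degree $10T$. The polynomials $p_1,p_2$ have degree at most $10T$ and do not vanish at $s_1$. At distance at least $T^{-3}$ from all points $\pm s_l$, we have $p_0/a=1+O^*(\varepsilon)$. Therefore

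$$\text{every root of }p_0\text{ satisfies }0<|s|<1/T.\tag{8}$$

Let

$$\mathcal L_t=\{p_0c_0+p_1c_1+p_2c_2:\ \deg c_0,\deg c_1,\deg c_2\le t\}.$$

In the next two proofs, $\psi_l=(s-s_l)\chi/a$ for $l\in\mathcal I_0$, and $\psi_l=(s-s_l)^2\chi/a$ otherwise. Each $\psi_l$ is analytic near $s_l$.

**Lemma 3.** *If the instance is solvable, then $\mathcal L_m$ contains a monic Hurwitz polynomial of degree $\deg p_0+m$.*

**Proof.** Let $I$ be a solution, and take

$$c_0=b,\qquad v_1=\prod_{i\in I}(\lambda_i-s)\prod_{i\notin I}(\lambda_i+s),\qquad v_2=v_1^* .$$

Since $(\lambda_i-1)/(\lambda_i+1)=1/w_i$, we have $v_j(1)=b(1)/W_j$. Thus $v_1,v_2$ come from polynomials $c_1,c_2$ of degree below $m$. The resulting $\chi$ is monic of degree $10T+m$. We locate all its roots by Rouché's theorem.

On the imaginary axis, $|v_j|=|b|$ and $v_1-v_2$ is purely imaginary. Also $|\arg(v_j/b)(s_l)|\le2m|s_l|<\pi/2$. Put

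$$\kappa=\alpha_l(s_l)/b(s_l),\qquad \mu=\beta_l(s_l)/\alpha_l(s_l),\qquad \sigma=s-s_l .$$

Then $\operatorname{Re}\kappa\ge1$, $|\kappa|\le2$, $\operatorname{Re}\mu=\delta$ and $\mu=O^*(1)$.

For $l\in\mathcal I_0$ and $\sigma=O^*(\varepsilon)$,

$$\psi_l/b=\sigma+\varepsilon\mu+O^*(\varepsilon^2).$$

Hence $\chi$ has a root in the disc $|\sigma+\varepsilon\mu|<\varepsilon\delta/2$.

For the other indices and $\sigma=O^*(\varepsilon)$,

$$\psi_l/b=\sigma^2\big(1+O^*(\varepsilon)\big)+\varepsilon\sigma\big(\kappa+O^*(|\sigma|)\big)+\varepsilon^3\big(\kappa\mu+O^*(|\sigma|)\big).$$

On the circle $|\sigma+\varepsilon\kappa|=\varepsilon/2$, this is $\sigma(\sigma+\varepsilon\kappa)+O^*(\varepsilon^3)$, and the main term has modulus at least $\varepsilon^2/4$. On the circle $|\sigma+\varepsilon^2\mu|=\varepsilon^2\delta/2$, it is $\varepsilon\kappa(\sigma+\varepsilon^2\mu)+O^*(\varepsilon^4)$, and the main term has modulus at least $\varepsilon^3\delta/2$. Each circle therefore encloses a root of $\chi$.

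These discs and their complex conjugates are disjoint and lie in $-1/2<\operatorname{Re}s<0$. They account for $10T$ roots. Finally, on $|s+2|=3/2$ we have $|b|\ge2^{-m}$ and $\chi/a=b+O^*(\varepsilon)$. This circle encloses the remaining $m$ roots. ∎

The converse holds for multipliers of much larger degree. This is the central step.

**Lemma 4.** *If $\mathcal L_J$ contains a Hurwitz polynomial, then the instance is solvable.*

**Proof.** Let $\chi$ in (7) be Hurwitz, with all $\deg c_j\le J$. Scale so that $\max\{\|c_0\|,\|v_1\|,\|v_2\|\}=1$.

*Step 1: stability forces three approximate identities.* Since $\chi$ is Hurwitz, $\operatorname{Re}(\chi'/\chi)(s_l)\ge0$. The polynomial $\chi/\psi_l$ has only imaginary roots, none of them at $s_l$, so its logarithmic derivative at $s_l$ is imaginary. Hence

$$\operatorname{Re}\big(\psi_l'(s_l)\overline{\psi_l(s_l)}\big)\ge0 .$$

At $s_l$, the pair $(\psi_l,\psi_l')$ equals $(\varepsilon\beta_l,\ \alpha_l+O^*(\varepsilon))$ if $l\in\mathcal I_0$, and $(\varepsilon^3\beta_l,\ \varepsilon\alpha_l+\varepsilon^3\beta_l')$ otherwise. In both cases,

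$$\operatorname{Re}\big(\alpha_l(s_l)\overline{\beta_l(s_l)}\big)\ge-O^*(\varepsilon).\tag{9}$$

Introduce the even real polynomials

$$\Phi_0=b(v_1-v_2)c_0^*+b^*(v_1-v_2)^*c_0,\qquad \Phi_j=c_0c_0^*-v_jv_j^*\quad(j=1,2).$$

By (9),

$$(-1)^l\Phi_j(s_l)\ge-O^*(\delta),\qquad l\in\mathcal I_j,\quad j=0,1,2.\tag{10}$$

By the choice of $J$, each $\Phi_j$ has degree at most $T-2$ in the variable $-s^2$. Its divided difference at the $T$ nodes $|s_l|^2$, $l\in\mathcal I_j$, therefore vanishes:

$$\sum_{l\in\mathcal I_j}\gamma_l(-1)^l\Phi_j(s_l)=0,\qquad \gamma_l=\prod_{t\in\mathcal I_j\setminus\{l\}}\big||s_l|^2-|s_t|^2\big|^{-1}\in[1,T^{6T}].$$

Together with (10), this gives $\Phi_j(s_l)=O^*(\delta)$ for every $l\in\mathcal I_j$. Lagrange interpolation then gives

$$\|\Phi_0\|,\ \|\Phi_1\|,\ \|\Phi_2\|=O^*(\delta).\tag{11}$$

*Step 2: an approximate factorization.* Either $\|c_0\|=1$ or some $\|v_j\|=1$. In the second case, $c_0c_0^*=v_jv_j^*+\Phi_j$ is not small by (1) and (11). So $c_0$ is not small in either case, and neither is $\chi=ac_0+O^*(\varepsilon)$.

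The coefficients of a Hurwitz polynomial have one sign, so $|\chi(1)|=\|\chi\|$. It follows that $\chi(1)$, $c_0(1)$ and $v_j(1)=c_0(1)/W_j$ are not small. Since $|1/W_1-1/W_2|\ge2^{-T}$, the polynomial $v_1-v_2$ is not small either.

Direct expansion gives

$$v_1v_2\Phi_0=c_0^*(v_1-v_2)(bv_1v_2-b^*c_0^2)+b^*c_0(v_1\Phi_2-v_2\Phi_1).$$

By (1) and (11), $bv_1v_2-b^*c_0^2=O^*(\delta)$. With $V_j=av_j$, we obtain

$$bV_1V_2=b^*\chi^2+O^*(\delta),\qquad V_1V_1^*=\chi\chi^*+O^*(\delta),\qquad \chi(1)=W_1V_1(1)+O^*(\delta).\tag{12}$$

*Step 3: the roots of $V_1$ select a subset.* For $f\in\{\chi,V_1,V_2\}$, put

$$\hat f(z)=(z-1)^{11T}f\Big(\frac{z+1}{z-1}\Big).$$

This is a polynomial of degree $11T$ with leading coefficient $f(1)$. Transform $b$ and $b^*$ in the same way, with exponent $m$. All roots of $\hat\chi$ lie in the closed unit disc, and the roots of $\widehat{b^*}$ are $w_1,\dots,w_m$.

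Let $P=\widehat{b^*}\hat\chi^2$ and $\tilde P=\hat b\hat V_1\hat V_2$. By (12), $\|P-\tilde P\|=O^*(\delta)$. The leading coefficient of $P$ is $\chi(1)^2\prod_i2/(w_i-1)$, which is not small.

Put $\theta=2^{-4T}$, and suppose that $z$ is at distance at least $\theta$ from every root $z_0$ of $P$. Since $|z_0|\le2^T$,

$$\max\{1,|z|\}\le(1+2^T/\theta)\,|z-z_0| .$$

Multiplying over the roots shows that $|P(z)|/\max\{1,|z|\}^{\deg P}$ is not small. Hence $|P(z)|>|P(z)-\tilde P(z)|$.

Thus every root of $\tilde P$ is within $\theta$ of a root of $P$. The $w_i$ are integers at least 2, so Rouché's theorem applies on each circle $|z-w_i|=\theta$. It shows that the number of roots of $\tilde P$ inside equals the multiplicity of $w_i$ in the list.

Since $\hat V_1$ divides $\tilde P$, its roots of modulus above $1+\theta$ can be matched within distance $\theta$ to numbers $w_i$ with distinct indices. Let $I$ be the set of these indices.

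*Step 4: the subset is a solution.* Let $\mathfrak m(f)$ be the mean of $\log|f|$ over the unit circle. Jensen's formula gives

$$\mathfrak m(\hat\chi)=\log|\chi(1)|,\qquad \mathfrak m(\hat V_1)=\log|V_1(1)|+\sum_{i\in I}\log w_i+O(T\theta).\tag{13}$$

The unit circle corresponds to the imaginary axis. So the second relation in (12) gives, for $|z|=1$,

$$\big||\hat V_1(z)|-|\hat\chi(z)|\big|\le O^*(\sqrt\delta)\le\theta^{11T}\min\{|V_1(1)|,|\chi(1)|\}.$$

Let $f,g$ be $\hat V_1,\hat\chi$ in either order, and write $f=\ell\prod_t(z-z_t)$. On the unit circle, away from the roots of $f$,

$$|g|\le|f|+|\ell|\theta^{11T}\le|\ell|\prod_t(|z-z_t|+\theta)=|f|\prod_t\Big(1+\frac{\theta}{|z-z_t|}\Big).$$

We have $\log(1+x)\le\sqrt x$, and the mean of $|z-z_t|^{-1/2}$ over the circle is bounded by an absolute constant. Therefore $|\mathfrak m(\hat V_1)-\mathfrak m(\hat\chi)|=O(T\sqrt\theta)$. With (13) and the last relation in (12), this gives

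$$\Big|\log W_1-\log\prod_{i\in I}w_i\Big|=O(T4^{-T})<2^{-T}.$$

The logarithms of distinct positive integers at most $2^T$ differ by at least $2^{-T}$. Hence $W_1=\prod_{i\in I}w_i$. ∎

**Remark 2.** A controller can repair an isolated frequency constraint by adding a nearly cancelling pole and zero. The alternating signs in (10) turn many such constraints into polynomial identities, which no multiplier of degree at most $J$ can escape. The alternation argument is the classical one of Chebyshev approximation. Encoding a subset by reflecting roots is an idea from phase retrieval [16]. Step 4 uses a weak form of the known continuity of the Mahler measure [18].

We can now state the first main theorem.

**Theorem 1.** *Fix a leader with scalar output, a network satisfying Assumption 1, and constants $0<c<1/10$ and $q_0\ge1$. Consider the followers with rational data such that*

- *$u$ and $y$ are scalar, $D=0$, $A$ is Hurwitz and $(A,B)$ is controllable;*
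- *$S$ is one nilpotent Jordan block of size $q\ge q_0$;*
- *Assumptions 2 and 3 hold.*

*Unless P = NP, no polynomial-time algorithm distinguishes those with $\nu^*=0$ from those with $\nu^*>cq$. Consequently, unless P = NP, every polynomial-time procedure that returns an admissible law for all these followers uses more than $cq$ states on some follower with $\nu^*=0$.*

**Proof.** We show that such an algorithm would decide SUBSET PRODUCT. Given an instance, choose $T$ as above and linear in the length of the instance. Take it so large that

$$T-2m-1>\max\{10cT,\ q_0\}\tag{14}$$

and that $S_0$ has no eigenvalue with $0<|s|<1/T$.

Compute the monic greatest common divisor of $p_0,p_1,p_2$. If it is not Hurwitz, the instance is unsolvable by Lemma 3. Otherwise divide the three polynomials by it. This preserves (8) and Lemmas 3 and 4. We may thus assume that they are coprime, that $p_0$ is monic of degree $k\le10T$, and that $\deg p_1,\deg p_2\le k$.

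*Step 1: equations for $\mathcal L_t$.* Let $\mathcal Z_0$ be the $k$-dimensional space of linear functionals on $\mathbb R[s]$ that vanish on all multiples of $p_0$. Define $(sh)(f)=h(sf)$ and

$$\mathcal Z_t=\{h\in\mathcal Z_0:\ h(s^lp_1)=h(s^lp_2)=0\text{ for }0\le l<t\}.$$

Consider a functional on the polynomials of degree at most $k+t$ that annihilates $\mathcal L_t$. It depends only on the remainder modulo $p_0$, so it extends to an element of $\mathcal Z_{t+1}$. Hence, for $\deg f\le k+t$,

$$f\in\mathcal L_t\iff h(f)=0\ \text{ for all }h\in\mathcal Z_{t+1}.\tag{15}$$

By coprimality, every polynomial is congruent modulo $p_0$ to $c_1p_1+c_2p_2$ with $\deg c_j<k$. Thus $\mathcal Z_k=0$.

We choose bases as in the Brunovský form [19]. The map

$$\Gamma_t:\mathcal Z_t\to\mathbb R^2,\qquad \Gamma_th=\big(h(s^tp_1),\,h(s^tp_2)\big),$$

has kernel $\mathcal Z_{t+1}$. For $h\in\mathcal Z_{t+1}$, we have $sh\in\mathcal Z_t$ and $\Gamma_t(sh)=\Gamma_{t+1}h$. So the images of the $\Gamma_t$ decrease with $t$.

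For $j=1,2$, let $k_j$ be the number of $t\ge0$ with $\operatorname{rank}\Gamma_t\ge j$. For each $j$ with $k_j>0$, choose $h_j\in\mathcal Z_{k_j-1}$ so that the vectors $\Gamma_{k_j-1}h_j$ are independent. Then $\Gamma_t$ maps the functionals $s^{k_j-1-t}h_j$ with $k_j>t$ to a basis of its image. Downward induction on $t$ shows that

$$\{s^lh_j:\ j=1,2,\ \ 0\le l\le k_j-1-t\}\ \text{ is a basis of }\mathcal Z_t .$$

List this basis of $\mathcal Z_{m+1}$ as $\xi_1,\dots,\xi_q$, in the order $h_1,sh_1,\dots,h_2,sh_2,\dots$. Then $q\le10T$. Moreover, for every $\nu\ge0$,

$$\mathcal Z_{m+1+\nu}\text{ is spanned by elements }\xi_l\text{ with }l+\nu\le q\text{ and }\xi_{l+t}=s^t\xi_l\ \ (0\le t\le\nu).\tag{16}$$

In particular $\mathcal Z_{m+1+q}=0$, so $\mathcal L_{m+q}$ contains a Hurwitz polynomial by (15). If $m+q\le J$, the instance is solvable by Lemma 4. We may therefore assume $q\ge T-2m-1>q_0$.

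*Step 2: the follower.* Let $n=k+m$. The polynomials $(s+\tau)^n$, $\tau=1,\dots,n+1$, span all polynomials of degree at most $n$. So one of them, say $\phi$, satisfies $\xi_q(\phi)\ne0$. Take the companion realization with

$$(sI-A)^{-1}B=\frac{(1,s,\dots,s^{n-1})^{\mathsf T}}{\phi(s)},\qquad C(1,s,\dots,s^{n-1})^{\mathsf T}=p_0(s),\qquad D=0 .$$

Let $S\mathbf e_l=\mathbf e_{l+1}$ for $l<q$, and $S\mathbf e_q=0$. Define $X$, $U$ and $E$ by

$$X_t\mathbf e_l=\xi_l(s^t),\qquad U\mathbf e_l=\xi_l(\phi),\qquad E=XS-AX-BU .$$

All these data are obtained in polynomial time by rational linear algebra.

Since $CX\mathbf e_l=\xi_l(p_0)=0$, the pair $(X,U)$ solves (2). This solution is unique. Indeed, the difference $\Delta$ of two solutions $X$ has rows $\Delta_t=\Delta_0S^t$ with $\Delta_0p_0(S)=0$. The matrix $p_0(S)$ is invertible by (8), so $\Delta=0$, and then $U$ is determined as well.

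The matrix $p_0(S_0)$ is also invertible. Hence $X'_t=F_0p_0(S_0)^{-1}S_0^t$ and $U'=F_0p_0(S_0)^{-1}\phi(S_0)$ solve (3), and Assumption 2 holds.

In the coordinates $(x-Xd,\,d)$, the pair in Assumption 3 becomes

$$\left([C,\,0],\begin{bmatrix}A&-BU\\0&S\end{bmatrix}\right).$$

Its only eigenvalue in the closed right half-plane is $0$, with eigenspace spanned by $(A^{-1}BU\mathbf e_q,\ \mathbf e_q)$. The output of this vector is $-p_0(0)\xi_q(\phi)/\phi(0)\ne0$. Thus Assumption 3 holds.

*Step 3: a solvable instance gives $\nu^*=0$.* Take $\chi$ from Lemma 3, and let $K_1$ be the coefficient row of $\phi-\chi$. Then $A+BK_1$ has characteristic polynomial $\chi$. By (15),

$$(U-K_1X)\mathbf e_l=\xi_l(\chi)=0\qquad\text{for all }l .$$

So (5) is an admissible law of order zero.

*Step 4: an unsolvable instance gives $\nu^*>cq$.* Take any admissible law of order $\nu$. By Lemma 2,

$$\chi=\rho\phi-\sum_ts^tf_t$$

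is Hurwitz of degree $k+m+\nu$. By uniqueness, (6) holds for our $X$ and $U$. Multiply (6) by $\mathbf e_l$, with $l$ as in (16). The result is

$$\xi_l(\rho\phi)=\sum_t\xi_l(s^tf_t),$$

that is, $\xi_l(\chi)=0$. By (15) and (16), $\chi\in\mathcal L_{m+\nu}$. If the instance is unsolvable, Lemma 4 forces $m+\nu>J$. By (14),

$$\nu\ge T-2m-1>10cT\ge cq .$$

This proves the first assertion. A design that used at most $cq$ states whenever $\nu^*=0$ would distinguish the two cases by the order of its output. This proves the second. ∎

**Remark 3.** Step 4 only uses motions with $r=0$. For a single follower, it therefore bounds the total order of every internally stabilizing linear time-invariant tracking controller fed by $x$ and $y_0$. Merging the two observers of [1] does not avoid the bound.

**Remark 4.** The data have polynomially many bits, but the stability margin in Lemma 3 is exponentially small. Theorem 1 makes no claim about well-conditioned subclasses, or about nonlinear or time-varying controllers.

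In Theorem 1 the gain $K_1$ is part of the design. If it is chosen first, as in [1], a single-input follower has to estimate one fixed scalar, $(U-K_1X)d$. We now treat this task for an arbitrary row $K$.

An *estimator* of $Kd$ of order $\nu$ is a system

$$\dot\zeta=M\zeta+QEd,\qquad \hat w=H\zeta+GEd,\qquad \zeta\in\mathbb R^\nu,\tag{17}$$

with $M$ Hurwitz and $\hat w-Kd\to0$ for all initial conditions. This is Luenberger's functional observer for the measurement $Ed$. If $G=0$, the identity $Ed=\dot x-Ax-Bu$ lets the follower implement it in the state $\zeta-Qx$, without differentiating $x$.

**Theorem 2.** *Let $S$, $E$ and the row $K$ be rational, with $(E,S)$ observable and no eigenvalue of $S$ in the open left half-plane. The following hold both when $G$ is free and when $G=0$ is required.*

1. *An estimator of at most twice the least order can be computed in polynomial time.*
2. *Unless P = NP, the least order cannot be approximated in polynomial time within any constant factor below $11/10$. This holds even if $E$ has three rows and $S$ is one nilpotent Jordan block.*

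**Proof.** Put $\iota=1$ if $G=0$ is required, and $\iota=0$ otherwise. In this proof, $E_j$ denotes a row of $E$. We use a classical criterion (compare [9, 10]): an estimator of order $\nu$ exists if and only if

$$K\rho(S)=\sum_jE_jf_j(S),\qquad \deg f_j\le\nu-\iota,\tag{18}$$

has a solution with $\rho$ Hurwitz of degree $\nu$.

To see this, note that (17) implies $\rho(d/dt)\hat w=\sum_jf_j(d/dt)E_jd$, where $\rho=\det(sI-M)$ and $f_j/\rho$ are its transfer functions. The error $\hat w-Kd$ is an exponential polynomial, so if it tends to zero, so do its derivatives. Since $S$ has no stable eigenvalue, (18) follows. Conversely, the observer canonical realization of $(f_j/\rho)_j$ has order $\nu$ and gives $\rho(d/dt)(\hat w-Kd)=0$.

*Part 1.* Let $\mathcal S_t$ be the linear space of solutions $(\rho,f)$ of (18) with $\nu=t$ and $\deg\rho\le t$. Let $\Lambda$ be the least $t$ for which the first components of $\mathcal S_t$ include a polynomial of degree $t$ and have a Hurwitz greatest common divisor $g$. The least order has both properties and is at most $q$. So $\Lambda$ does not exceed the least order, and it is found in polynomial time by linear algebra and the Hurwitz test.

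Take a basis $(\rho^{(l)},f^{(l)})$ of $\mathcal S_\Lambda$ with $\deg\rho^{(1)}=\Lambda$. By Bézout's identity,

$$\rho:=g\,(s+1)^{2\Lambda-\deg g}=\sum_lc_l\rho^{(l)}$$

for some polynomials $c_l$. Reduce $c_l$ modulo $\rho^{(1)}$ for $l\ge2$, and absorb the quotients into $c_1$. Then every $c_l$ has degree at most $\Lambda$. Hence $\rho$ and $f=\sum_lc_lf^{(l)}$ satisfy (18) with $\nu=2\Lambda$. With this $\rho$ fixed, a suitable $f$ is found by solving linear equations.

*Part 2.* Use the polynomials in (7), with $k=10T$. Choose distinct positive integers $t_0,t_1,t_2\le k+3$ with $p_j(t_j)\ne0$, and put $\pi_j=(s-t_j)^{k-\iota}$. Identify row vectors with polynomials modulo $s^{5k}$, and let $S$ act as multiplication by $s$. Take

$$K=\pi_0\pi_1\pi_2,\qquad E_j=p_jK/\pi_j,\quad j=0,1,2 .$$

The polynomial $E_0$ does not vanish at $0$, so $(E,S)$ is observable.

If the instance is solvable, Lemma 3 gives a solution of (18) with $\nu=k+m$, namely $\rho=\chi$ and $f_j=\pi_jc_j$.

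Conversely, suppose that an estimator of order $\nu\le k+J$ exists. Both sides of (18) then have degree below $5k$, so the congruence is an equality, and

$$\rho=\sum_jp_jf_j/\pi_j .$$

There is no pole at $t_j$ on the left, so $\pi_j$ divides $f_j$. Thus $\rho\in\mathcal L_J$, and the instance is solvable by Lemma 4.

The least order is therefore at most $10T+m$ for solvable instances, and at least $11T-m-1$ for unsolvable ones. The ratio tends to $11/10$ as $T/m\to\infty$. ∎

**Remark 5.** The divisor $g$ plays the role of the fixed poles in minimal design problems [20]. For a single-input follower, Part 1 with $G=0$ supplies an estimator of $(U-K_1X)d$, and inserting it in (5) gives an admissible law. So once $K_1$ is fixed, the estimator can be optimized efficiently within a factor 2. By Theorem 1, no such guarantee is available for the whole controller unless P = NP.

## 4 Examples

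Two exact computations show that both ends of the range $0\le\nu^*\le q$ occur.

First take the three mass-damper-spring followers simulated in [1],

$$\ddot y_i+g_i\dot y_i+f_iy_i=u_i+E_id_i ,$$

with a ramp, a constant and a sinusoid as disturbances. Equation (2) forces $X=0$ and $U=-E_i$, so (6) becomes $E_i\rho(S_i)=0$. Each $(E_i,S_i)$ is a single-output observable pair, so $\deg\rho$ is at least the size of $S_i$. The least orders are therefore $2$, $1$ and $2$, which the reduced-order controllers of [1] attain. This is the internal model principle.

Next keep the leader of [1], $\dot r_1=r_2$, $\dot r_2=-r_1$, $y_0=r_1$. With subscripts now denoting components, consider the follower

$$\dot x_1=x_2-w,\qquad \dot x_2=x_3+3w,\qquad \dot x_3=u-6w,\qquad y=x_1,$$

where $w$ is an unknown ramp. Assumptions 2 and 3 hold, and the design of [1] adds two states. However, the static law

$$u=-x_1-3x_2-3x_3+[-2,\ 2]\,\eta$$

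gives

$$\Big(\frac d{dt}+1\Big)^3(y-y_0)=-\ddot w+[-2,\ 2](\eta-r).$$

Since $\ddot w=0$, tracking holds under every switching signal allowed by Assumption 1, and $\nu^*=0$.

## 5 Conclusions

We studied how far the reduced-order coordination controller of [1] can be shortened within the class of internally stabilizing linear time-invariant laws. Unless P = NP, every polynomial-time design retains more than $cq$ of its $q$ states, for any fixed $c<1/10$, on some followers that need none. For an estimator of one prescribed scalar function, the best polynomial-time approximation factor lies between $11/10$ and $2$ under the same hypothesis. The exact constants remain open, in particular whether $1/10$ can be replaced by $1$.
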